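# EntBin-FL: Optimal Private Binary Quantization using Shared Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** CorBin-FL uses common randomness to correlate the private one-bit quantizers of two clients, and no other resource can do better for a pair. We ask what happens when $n$ clients share entanglement instead, while the messages stay classical and the server still averages them. With the output marginals of CorBin-FL at privacy budget $\epsilon$, the optimal mean square error (MSE) is asymptotically $\tanh^2(\epsilon/4)/(4n)$. This *decreases* as privacy is strengthened, whereas common randomness forces an error of at least $2/((e^\epsilon-1)n)$. Over all binary alphabets, the optimal MSE is $\Theta(n^{-6/5}+(n\epsilon)^{-4/3})$. It is attained with one qubit per client, under pure differential privacy against the server and all other clients together. With $K$ output levels and fixed $\epsilon\le1$, the optimal MSE is $n^{-2+\Theta(1/K)}$. Thus an averaging server attains the error of a trusted server with $\log_2\log n\pm O(1)$ bits per client, where common randomness requires $\frac12\log_2 n-O(1)$ bits.

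## I. Introduction

In federated learning (FL), a server repeatedly averages the model updates of many clients. The messages should be short and should reveal little about their senders. The LDP-FL mechanism [2] replaces each parameter by one unbiased, locally private bit. Its MSE is of order $1/(n\epsilon^2)$, while a trusted server achieves $1/(n\epsilon)^2$.

Salehi, Mia, Pradhan, Amini and Shirani [1] keep the marginals of LDP-FL and anticorrelate the bits within pairs of clients. As the number of shared bits grows, their quantizer attains the least error among *all* couplings of the two marginals (see also [3]). For two clients, common randomness is therefore the best possible resource. This work asks whether that remains true for many clients, and finds the best privacy-utility tradeoff that quantum correlations allow.

Correlated quantization among many clients was studied without privacy in [4]. Correlated noise attains trusted-server accuracy under approximate privacy [5], and Pathegama et al. [6] recently proved this for pure privacy. Both mechanisms send real numbers. Proposition 1 shows that no classical mechanism retains their accuracy with $o(\epsilon\sqrt n)$ output levels.

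Grover [7] estimated a distributed mean from cat states, using one bit per party in each of logarithmically many repetitions. Buhrman et al. [8] obtained a one-bit protocol for sums satisfying a promise. Neither protocol is differentially private. Privacy with quantum resources has been studied for sensor networks [9] and for two parties exchanging quantum messages [10].

Our construction draws on spin squeezing [11], its use in violating many-body Bell inequalities [12], [13], and the oscillator description of these violations [14]. The exponent $4/3$ is related to the planar uncertainty relation of He et al. [15]. Their relation concerns spin components, whereas our converse covers arbitrary states and measurements.

The contributions are as follows:

- We find the exact asymptotic MSE of entangled quantizers with the marginals of LDP-FL. (Algorithm 1 and Theorem 1)
- We determine the optimal one-bit privacy-utility tradeoff up to absolute constants. (Theorem 2)
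- We construct states for which privacy against all other parties reduces to an inequality between polynomials on a complex disc. (Lemma 2)
- We determine the message length needed for trusted-server accuracy, up to an additive constant. (Algorithm 2 and Theorem 3)

The classical lower bound of order $1/(nK^2)$ holds for every decoder. Our lower bounds for entangled clients assume unbiased quantizers and an averaging server, as in [1].

*Notation:* $C$ denotes an absolute constant that may change between occurrences, and $\mathrm i=\sqrt{-1}$. The Pauli matrices of client $i$ are $X_i$ and $Z_i$. For a vector $\mathbf j$ of nonnegative integers, $|\mathbf j|=\sum_i j_i$ and $\mathbf j!=\prod_i j_i!$.

## II. Preliminaries

### A. Federated Averaging with a Shared State

We treat one model parameter, normalized so that client $i$ holds $w_i\in[-1,1]$. Before receiving their inputs, the clients share a state $\rho$ of arbitrary finite dimension. Client $i$ applies a measurement $\{E_i(y|w_i)\}_{y\in\Gamma}$, where $\Gamma\subset\mathbb R$ has at most $K$ elements, and sends the outcome $Y_i$. Thus
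$$P(\mathbf y|\mathbf w)=\operatorname{tr}\Big(\rho\bigotimes_i E_i(y_i|w_i)\Big).$$
Diagonal states give classical correlated randomness. The server outputs $\frac1n\sum_iY_i$. Its worst-case MSE is
$$\mathcal E=\frac{\sigma^2}{n^2},\qquad \sigma^2=\sup_{\mathbf w}\mathbb E\Big(\sum_i(Y_i-w_i)\Big)^2 .$$

### B. Marginal and Joint Local Differential Privacy

Let $\rho_i(y|w)=\operatorname{tr}_i[(E_i(y|w)\otimes I)\rho]$ be the unnormalized state of the other clients when client $i$ sends $y$. We consider the following conditions, each for all $i,y,w,w'$.

- **C1. Unbiasedness:** $\mathbb E(Y_i)=w_i$.
- **C2. Parameter-level local privacy ($\epsilon$-PLDP):** $P(Y_i=y|w)\le e^\epsilon P(Y_i=y|w')$.
- **C3. Joint $\epsilon$-LDP:** $\rho_i(y|w)\preceq e^\epsilon\rho_i(y|w')$.

Conditions C1 and C2 are those of [1]. Condition C3 protects client $i$ even if everyone else hands their systems to the server for an arbitrary measurement. It implies C2, and it implies that the whole transcript is $\epsilon$-differentially private.

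### C. The LDP-FL and CorBin-FL Mechanisms

Both mechanisms use $\Gamma=\{\pm\alpha\}$ with $\alpha=\coth(\epsilon/2)$. Condition C1 then forces $P(Y_i=\alpha)=\frac12+\frac{w_i}{2\alpha}$, which gives C2. In LDP-FL the bits are independent and $\mathcal E=\alpha^2/n$.

In CorBin-FL, paired clients compare a shared random number with their thresholds in opposite directions. This does not give C3, because the outcome $(\alpha,\alpha)$ is impossible for some inputs and possible for others.

## III. Entangled Stochastic Quantizers

### A. Limits of Common Randomness

We first record a classical benchmark. Its proof is a standard conditioning argument, and a bound of the first type appears in [4].

**Proposition 1.** *Suppose the clients share only classical randomness. With $K$ possible messages per client, every decoder has worst-case MSE at least $1/(3nK^2)$. If $\Gamma=\{\gamma\pm\alpha\}$ and C1 and C2 hold, then*
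$$\mathcal E\ge\frac{\alpha-1}{n}\ge\frac{2}{(e^\epsilon-1)n}.$$

### B. The Shared State

Fix integers $L\ge1$, $N\ge2$ and $\theta\in\{0,1\}$. Put $\eta=8N/n$ and $R=2\sqrt\eta$, and assume $\theta\eta\le1$. For $0\le m\le4N$ let
$$b_m=\frac1{m!}\prod_{l=0}^{m-1}(n-\theta l).$$
Define a sequence $c$ by
$$c_{2l}=\frac{(-1)^l}{\sqrt{b_{2l}}}\sin\frac{\pi(l-N)}N,\qquad N\le l\le2N,$$
with all other entries zero. The state on $(\mathbb C^{L+1})^{\otimes n}$ is
$$\rho\ \propto\ \sum_{k\ge0}R^{-2k}|\psi_k\rangle\langle\psi_k|,\qquad |\psi_k\rangle=\sum_{\mathbf j\in\{0,\dots,L\}^n}\frac{c_{|\mathbf j|+k}}{\sqrt{\mathbf j!}}\,|\mathbf j\rangle. \tag{1}$$

The alternating signs make the clients' noises cancel, and the mixture over $k$ provides C3. The source is trusted to prepare $\rho$ and not to disclose $k$, just as a classical source of correlated noise must keep that noise secret.

### C. Entangled Binary Quantization

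> **Algorithm 1: EntBinQ$(\alpha,N)$**
> 1. Share the state (1) with $L=\theta=1$. Let $\zeta=\operatorname{tr}(\rho Z_1)$.
> 2. Client $i$ sets $v_i=w_i/\zeta$ and $a_i=\sqrt{\alpha^2-v_i^2}$.
> 3. It measures $a_iX_i+v_iZ_i$ and sends the outcome $Y_i\in\{\pm\alpha\}$.

Each qubit is close to $|0\rangle$, so the measured observable acts almost as $w_i+a_iX_i$. The state makes $\sum_iX_i$ small. What remains is mainly the variation of $a_i$ with the input, which is of order $1/\alpha$. Stronger privacy therefore improves the cancellation.

**Theorem 1.** *Fix $\epsilon>0$ and $\alpha=\coth(\epsilon/2)$. Let $\mathcal E_n$ be the infimum of the MSE over entangled quantizers with alphabet $\{\pm\alpha\}$ satisfying C1. Then*
$$\lim_{n\to\infty}n\,\mathcal E_n=\tfrac14\tanh^2(\epsilon/4).$$
*EntBinQ attains this limit. It has exactly the marginals of LDP-FL and satisfies C3 with budget $\epsilon+o(1)$.*

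All deferred proofs are in the appendices.

## IV. EntBin-FL and EntHer-FL Mechanisms

**The EntBin-FL Mechanism.** For each parameter, the clients run Algorithm 1 on a fresh state with
$$\alpha=\max\{5,\ 5/\epsilon,\ n^{1/10}\},\qquad N=\lceil(\alpha^2n)^{1/3}\rceil. \tag{2}$$

**Privacy-Utility Guarantees.** This choice is optimal among all binary alphabets.

**Theorem 2.** *There is an absolute constant $C_0$ such that, for $n\ge C_0$ and $\epsilon\ge C_0/n$, the optimal MSE of binary entangled quantizers satisfying C1 and C2 is*
$$\Theta\big(n^{-6/5}+(n\epsilon)^{-4/3}\big),$$
*with absolute implied constants. EntBin-FL attains this order while satisfying C3.*

For $\epsilon\le1$, the corresponding classical error is $\Omega(1/(n\epsilon))$. The optimal alphabet also changes. For one or two clients it is the narrowest one that privacy permits [1]. For many entangled clients its width grows as $n^{1/10}$ at fixed $\epsilon$.

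**The Multi-Level Mechanism.** Let $\mathrm{He}_j$ be the Hermite polynomials, defined by $e^{uz-z^2/2}=\sum_j\mathrm{He}_j(u)z^j/j!$. Write $e_l(u,z)$ for the part of this series with $j\le l$.

Let $\mathcal X$ be the set of zeros of $\mathrm{He}_K$, which lies in $[-2\sqrt K,2\sqrt K]$. Gaussian quadrature [16] gives weights $\lambda_x>0$ such that $\sum_{x\in\mathcal X}\lambda_xf(x)=\mathbb Ef(G)$ for a standard normal $G$ and every polynomial $f$ of degree at most $2K-1$.

> **Algorithm 2: EntHer-FL, for $K=2L+3$**
> 1. Set $s=20\sqrt K/\epsilon$, $\eta_0=10^{-6}(L+1)n^{-1/(L+1)}$ and $N=\lfloor n\eta_0/8\rfloor$.
> 2. Share the state (1) with $\theta=0$.
> 3. A client with input $w$ sets $v=w/s$ and $p_v(x)=\lambda_xe_{K-1}(x,v)$.
> 4. It measures $\{|f_x\rangle\langle f_x|\}_{x\in\mathcal X}$ and sends $Y=sx$, where
> $$|f_x\rangle=\sqrt{p_v(x)}\sum_{l=0}^L\frac{\mathrm{He}_l(x-v)}{\sqrt{l!}}|l\rangle .$$

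**Theorem 3.** *Let $0<\epsilon\le1$ and $K\ge5$. The optimal MSE $\mathcal E_K$ of $K$-level entangled quantizers satisfying C1 and C3 obeys*
$$\frac{(n\epsilon^2)^{1/K}}{C\,(n\epsilon)^2}\ \le\ \mathcal E_K\ \le\ \frac{C\,n^{2/(K-2)}}{(n\epsilon)^2}.$$
*The lower bound holds even if the inputs are restricted to $\{\pm1\}$.*

For fixed $\epsilon$, the error $O(1/(n\epsilon)^2)$ is therefore attainable exactly when $K=\Omega(\log n)$. By Proposition 1, classical clients need $K=\Omega(\sqrt n)$. Inputs in $\{\pm1\}$ need no rounding, so the lower bound in Theorem 3 is a cost of privacy itself.

**Robustness to Client Dropout.** Conditions C1 and C3 are unaffected by dropouts. If a fixed set of $d$ clients leaves EntBin-FL, the remaining sum has mean square error at most $4\sigma^2+2d\alpha^2$.

To see this, assign input $0$ to the absent clients, which does not affect the others. By symmetry, any two of their outputs have the same covariance. The all-zero input shows that it is at most $\sigma^2/(n(n-1))$. Their sum thus has variance at most $d\alpha^2+\sigma^2$, and subtracting it from the total error gives the claim.

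## V. Numerical Comparison

The table evaluates $n\mathcal E$ as $n\to\infty$ for the marginals of LDP-FL. The entries come from Proposition 1 and Theorem 1. They are asymptotic values, and we have not optimized the constants that govern finite $n$.

| $\epsilon$ | Independent | Common randomness (lower bound) | Entanglement |
|---|---|---|---|
| 0.5 | 16.67 | 3.08 | 0.0039 |
| 1 | 4.68 | 1.16 | 0.0150 |
| 3 | 1.22 | 0.33 | 0.101 |
| 5 | 1.03 | 0.33 | 0.180 |

## VI. Conclusion and Future Works

Common randomness is optimal for a pair of private binary quantizers, but it is polynomially suboptimal for many clients. We determined the entangled optimum, and showed that protection against all other parties costs only a constant factor. The exact exponent for each $K\ge3$ remains open, as does the possible gain from nonlinear decoding.

## Appendix A. Proof of Proposition 1

Draw the inputs independently and uniformly from $[-1,1]$, and reveal all of the clients' randomness to the decoder. Given this randomness and the messages, the inputs remain independent. The least mean square error for their sum is therefore the sum of their expected conditional variances. Each of these is at least $1/(3K^2)$, the least distortion of a $K$-point quantizer for the uniform law. This proves the first claim.

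For the second, draw independent uniform signs as inputs and again condition on all randomness. The conditional variance of $Y_i-w_i$ is $(D_i-1)^2$, where $D_i=(Y_i(1)-Y_i(-1))/2\in\{0,\pm\alpha\}$. Since $\mathbb ED_i=1$ and $\mathbb ED_i^2=\alpha\mathbb E|D_i|\ge\alpha$, we obtain $\sigma^2\ge n(\alpha-1)$.

Finally, let $p(w)$ be the probability of the upper output. Condition C1 gives $p(1)-p(-1)=1/\alpha$. Adding $p(1)\le e^\epsilon p(-1)$ and $1-p(-1)\le e^\epsilon(1-p(1))$ yields
$$\alpha\ge\coth(\epsilon/2)\ge2/\epsilon. \tag{3}$$
This last step uses only marginals, so (3) also holds for entangled quantizers. ∎

## Appendix B. Properties of the Shared State

For sequences supported on $\{0,\dots,4N\}$, define
$$\|h\|^2=\sum_mb_m|h_m|^2,\qquad(Th)_m=h_{m+1},\qquad(Jh)_m=mh_{m-1}+(n-\theta m)h_{m+1}.$$
We apply $J$ only to sequences with $h_{4N}=0$.

**Lemma 1.** *We have $\|Th\|^2\le\eta\|h\|^2$, and*
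$$\sum_kR^{-2k}\|T^kc\|^2\le\tfrac43\|c\|^2,\qquad\sum_kR^{-2k}\|JT^kc\|^2\le\frac{1200}\eta\|c\|^2 .$$

*Proof.* For $m\le4N$ we have $n-\theta m\ge n/2$, so $b_{m-1}/b_m\le\eta$. This gives the first two claims.

Put $x_m=\sqrt{b_m}c_m$ and $\beta_m=\sqrt{(m+1)(n-\theta m)}$. Then
$$\sqrt{b_m}(Jc)_m=\beta_{m-1}x_{m-1}+\beta_mx_{m+1}.$$
This vanishes except at the $N$ odd values of $m$ between $2N$ and $4N$. At these values, $\beta_{m-1}$ and $\beta_m$ lie in $[\sqrt{Nn},2\sqrt{Nn}]$, and $|\beta_m^2-\beta_{m-1}^2|=|n-2\theta m|\le n$. Also $|x_{m-1}+x_{m+1}|\le\pi/N$. Each entry therefore has modulus at most $(2\pi+\frac12)\sqrt{n/N}\le7\sqrt{n/N}$. Since $\|c\|^2=N/2$, we get $\|Jc\|\le29\eta^{-1/2}\|c\|$.

Direct substitution gives $JT^k=T^kJ-kT^{k-1}+\theta kT^{k+1}$. Hence
$$\|JT^kc\|\le(29+2k)\eta^{(k-1)/2}\|c\|.$$
The last claim follows from $\sum_k4^{-k}(29+2k)^2<1200$. ∎

**Lemma 2.** *Suppose a client of the state (1) uses measurement operators $E(y|w)=|f\rangle\langle f|$, where $|f\rangle=\sum_{l=0}^L\sqrt{l!}\,g_l|l\rangle$ has real coefficients $g_l=g_l(y,w)$. Let $g_{y,w}(z)=\sum_lg_lz^l$. If*
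$$0<|g_{y,w}(z)|^2\le e^\epsilon|g_{y,w'}(z)|^2$$
*for all $y,w,w'$ and all complex $|z|\le R$, then C3 holds for this client.*

*Proof.* Let $\xi$ be any vector on the systems of the other clients. Set
$$h_k=\sum_{\mathbf j'\in\{0,\dots,L\}^{n-1}}\overline{\xi_{\mathbf j'}}\,\frac{c_{|\mathbf j'|+k}}{\sqrt{\mathbf j'!}} .$$
Then $\langle f\otimes\xi|\psi_k\rangle=\sum_lg_lh_{k+l}=(g_{y,w}(T)h)_k$. Up to the normalization of $\rho$,
$$\langle\xi|\rho_i(y|w)|\xi\rangle=\|g_{y,w}(T)h\|_R^2,\qquad\text{where }\|h\|_R^2=\sum_kR^{-2k}|h_k|^2.$$

In this Hilbert norm, $T$ has operator norm at most $R$. Von Neumann's inequality [17] states that $\|q(T)\|\le\max_{|z|\le R}|q(z)|$ for every rational function $q$ without poles in this disc. Taking $q=g_{y,w}/g_{y,w'}$ gives
$$\|g_{y,w}(T)h\|_R^2=\|q(T)g_{y,w'}(T)h\|_R^2\le e^\epsilon\|g_{y,w'}(T)h\|_R^2.$$
Since $\xi$ is arbitrary, C3 follows. ∎

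## Appendix C. Proofs of Theorems 1 and 2

### Achievability

In Algorithm 1 the state is supported on $|\mathbf j|\le4N$. By symmetry, $1-\eta\le\zeta\le1$.

**Lemma 3.** *Assume $\eta\le1/64$ and $\alpha\zeta>1$. Put $\tau_0=\operatorname{artanh}(1/(\alpha\zeta))$ and assume $r:=Re^{\tau_0}<1$. Then EntBinQ satisfies C1, satisfies C3 with budget $2\tau_0\frac{1+r}{1-r}$, and has*
$$\sigma\le\frac n{2\sqrt{n-1}}\Big(\alpha-\sqrt{\alpha^2-\zeta^{-2}}\Big)+\frac{35\alpha}{\sqrt\eta}+3n\eta. \tag{4}$$

*Proof.* Each $\psi_k$ is supported on one parity class of $|\mathbf j|$, so $\operatorname{tr}(\rho X_i)=0$. Hence $\mathbb EY_i=v_i\zeta=w_i$.

Let $\bar a\le\alpha$ be the average of the $a_i$. The observable for the total error is
$$\sum_i(a_i-\bar a)X_i+\bar a\sum_iX_i+\sum_iv_i(Z_i-\zeta).$$
We bound its three terms in the seminorm $A\mapsto(\operatorname{tr}\rho A^2)^{1/2}$.

- The correlations $\operatorname{tr}(\rho X_iX_j)$, $i\ne j$, have a common value $\kappa\ge-1/(n-1)$. The first term therefore has squared seminorm $(1-\kappa)\sum_i(a_i-\bar a)^2$. Numbers in an interval of length $\ell$ have variance at most $\ell^2/4$, which gives the first term of (4).
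- Here $b_m=\binom nm$, so $\|\psi_k\|=\|T^kc\|$ and $\|\sum_iX_i\psi_k\|=\|JT^kc\|$. Lemma 1 gives the second term of (4).
- The third term is diagonal. On $|\mathbf j|\le4N$, its entries have modulus at most $(n(1-\zeta)+8N)/\zeta\le3n\eta$.

For privacy, write $v=\alpha\tanh\tau$ with $|\tau|\le\tau_0$. The eigenvectors for the outcomes $\pm\alpha$ give the polynomials
$$g_\pm(z)=\sqrt{\tfrac{1\pm\tanh\tau}2}\,\big(1\pm e^{\mp\tau}z\big).$$
These have no zeros in $|z|\le R$. As $\tau$ varies, $\log(1\pm\tanh\tau)$ varies by $2\tau_0$. The derivative in $\tau$ of $\log|1\pm e^{\mp\tau}z|^2$ has modulus at most $2r/(1-r)$. So $\log|g_\pm(z)|^2$ varies by at most $2\tau_0\frac{1+r}{1-r}$, and Lemma 2 applies. ∎

### Converse

By adding a reference system and local ancillas, we may assume that the state is a unit vector $\psi$ and that the measurements are projective. Write $Y_i(w)$ for the resulting Hermitian observables. Then $\|\sum_i(Y_i(w_i)-w_i)\psi\|\le\sigma$ for every input.

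**Lemma 4.** *Every entangled quantizer with alphabet $\{\gamma\pm\alpha\}$ satisfying C1 obeys the following.*

1. *$\sigma^2\ge\frac n4(\alpha-\sqrt{\alpha^2-1})^2\ge n/(16\alpha^2)$.*
2. *If $4\le\alpha\le n$, then $\sigma\ge(\alpha^2n)^{1/3}/25$.*
3. *If $\alpha>n$, then $\sigma\ge n$.*

*Proof of 1.* By symmetry assume $\gamma\le0$. The vector $\xi_i(w)=(Y_i(w)-w)\psi$ has norm $\sqrt{\alpha^2-(w-\gamma)^2}$. Concavity of $x\mapsto\sqrt{\alpha^2-x^2}$ gives
$$\|\xi_i(0)-\xi_i(1)\|\ge\|\xi_i(0)\|-\|\xi_i(1)\|\ge\alpha-\sqrt{\alpha^2-1}.$$
Averaging over independent uniform inputs in $\{0,1\}$ gives $\sigma^2\ge\frac14\sum_i\|\xi_i(0)-\xi_i(1)\|^2$.

*Proof of 2.* The operators $A_i^\pm=(Y_i(\pm1)-\gamma)/\alpha$ square to the identity. Hence
$$h_i=\tfrac12(A_i^++A_i^-),\qquad d_i=\tfrac12(A_i^+-A_i^-)$$
anticommute and satisfy $h_i^2+d_i^2=I$. Writing $\langle\cdot\rangle$ for expectation in $\psi$, we have $\langle d_i\rangle=1/\alpha$.

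Put $H=\sum_ih_i$, $D=\sum_id_i$, $\mu=n/\alpha$ and $\Delta=\sigma/\alpha$. Take half the sum and half the difference of the error vectors for the inputs $\mathbf w$ and $-\mathbf w$ in $\{\pm1\}^n$. This gives
$$\|(H-\langle H\rangle)\psi\|\le\Delta,\qquad\Big\|\sum_iw_i(d_i-1/\alpha)\psi\Big\|\le\Delta.$$
Choosing all signs positive, and then averaging over all signs, gives
$$\|(D-\mu)\psi\|\le\Delta,\qquad\sum_i\langle d_i^2\rangle\le\Delta^2+\mu/\alpha. \tag{5}$$

For $t>0$, consider the unitary
$$U=e^{\mathrm itH}e^{\mathrm itD}e^{-2\mathrm itH}e^{\mathrm itD}e^{\mathrm itH}e^{-2\mathrm it\cos(2t)D}.$$
We estimate $\langle U\rangle$ in two ways. First, replace each generator by its mean. Telescoping and $|e^{\mathrm ix}-1|\le|x|$ give
$$\|U\psi-e^{\mathrm i\phi}\psi\|\le8t\Delta,\qquad\phi=4\mu t\sin^2t. \tag{6}$$

Second, $U=\bigotimes_iu_i$. Dropping the client index,
$$u=e^{\mathrm itd_+}e^{\mathrm itd_-}e^{-2\mathrm it\cos(2t)d},\qquad d_\pm=e^{\pm\mathrm ith}de^{\mp\mathrm ith}=e^{\pm2\mathrm ith}d.$$
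The operator $d^2$ commutes with $h$ and $d$. On its eigenspace with eigenvalue $\delta^2\le1$,
$$d_++d_-=2\cos\big(2t\sqrt{1-\delta^2}\big)\,d,\qquad[d_+,d_-]=2\mathrm i\,\delta^2\sin(4th).$$
We use $\|e^{\mathrm iA}e^{\mathrm iB}-e^{\mathrm i(A+B)}\|\le\frac12\|[A,B]\|$ for Hermitian $A,B$, together with $|\cos x-\cos y|\le\frac12|x^2-y^2|$. They give
$$\|u-I\|\le4t^3\delta^2+4t^3\delta^3\le8t^3\delta^2$$
on this eigenspace. Decomposing into joint eigenspaces of the $d_i^2$, we obtain $|\langle U\rangle-1|\le8t^3\sum_i\langle d_i^2\rangle$. With (5) and (6),
$$|e^{\mathrm i\phi}-1|\le8t\Delta+8t^3\Delta^2+8t^3\mu/\alpha.$$

Take $t=\frac12\mu^{-1/3}\le\frac12$. Then $\phi=\frac12(\sin t/t)^2\in[0.459,0.5]$, so the left side exceeds $0.45$. The right side is at most $8t\Delta+4(t\Delta)^2+\frac14$. Thus $t\Delta\ge1/50$, which is the claim.

*Proof of 3.* The sum of the outputs lies in a fixed translate of $2\alpha\mathbb Z$. Some point of $[-n,n]$ is at distance at least $n$ from this set. Choose inputs with that sum. ∎

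### Proof of Theorem 1

For $\alpha=\coth(\epsilon/2)$ we have $\alpha-\sqrt{\alpha^2-1}=\tanh(\epsilon/4)$, so Lemma 4(1) gives the lower bound.

In Lemma 3 take $N=\lceil(\alpha^2n)^{1/3}\rceil$. Then $\eta\to0$, $\zeta\to1$, $r\to0$ and $2\tau_0\to\epsilon$. The last two terms of (4) are $O((\alpha^2n)^{1/3})=o(\sqrt n)$. This gives the matching upper bound and the privacy claim. ∎

### Proof of Theorem 2

With the parameters (2), $\eta\le16(\alpha/n)^{2/3}\le1/64$ when $C_0$ is large. Then $\tau_0\le1.1/\alpha$ and $r\le1/3$, so the budget in Lemma 3 is at most $4.4/\alpha\le\epsilon$. By (4),
$$\sigma^2\le C\big(n/\alpha^2+(\alpha^2n)^{2/3}\big)\le C\big(n^{4/5}+n^{2/3}\epsilon^{-4/3}\big).$$

Conversely, consider any binary alphabet $\{\gamma\pm\alpha\}$. If $\alpha\le n$, Lemma 4 gives
$$C\sigma^2\ge\max\{n/\alpha^2,\ (\alpha^2n)^{2/3}\},$$
where part 1 alone suffices for $\alpha<4$. The maximum is at least $n^{4/5}$. By (3), it is also at least $n^{2/3}\epsilon^{-4/3}$. If $\alpha>n$, then $\sigma^2\ge n^2$ exceeds both quantities. Dividing by $n^2$ completes the proof. ∎

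## Appendix D. Proof of Theorem 3

### Achievability

It suffices to prove $\sigma^2\le C\epsilon^{-2}n^{1/(L+1)}$ for $K=2L+3$, since for even $K$ one level can be left unused. For $n$ below an absolute constant, LDP-FL satisfies this bound. Otherwise $N\ge2$ and $\eta_0/2\le\eta\le\eta_0$ in Algorithm 2.

*The measurement.* The generating function gives
$$\sum_j|\mathrm{He}_j(u)|\,\varrho^j/j!\le e^{|u|\varrho+\varrho^2/2}\qquad(\varrho\ge0). \tag{7}$$
Since $|x|\le2\sqrt K$ and $|v|\le1/s$, it follows that
$$|p_v(x)/\lambda_x-1|\le\epsilon/8. \tag{8}$$
In particular $p_v>0$. For a polynomial $f$ of degree at most $K-1$, quadrature and orthogonality give
$$\sum_xp_v(x)f(x)=\mathbb E\big[f(G)e^{vG-v^2/2}\big]=\mathbb Ef(G+v). \tag{9}$$
Thus, under $p_v$, the variable $x-v$ has standard normal moments up to order $2L+2$. Orthonormality of the $\mathrm{He}_l/\sqrt{l!}$ now gives $\sum_x|f_x\rangle\langle f_x|=I$.

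*Privacy.* The polynomial in Lemma 2 is $\sqrt{p_v(x)}\,e_L(x-v,z)$. Put $\varrho=\sqrt K/50$, so that $R\le\varrho/8$. For real $|u|\le3\sqrt K$ we have $|u|\varrho+\varrho^2/2\le K/16$. For $|z|\le R$ and $l\ge L-1$, inequality (7) and $K\le5L$ give
$$\big|e_l(u,z)e^{-uz+z^2/2}-1\big|\le e^{K/8}\,8^{-L}\le\tfrac12.$$
So $e_L(u,z)\ne0$. Since $\partial_ue_L=ze_{L-1}$, we also have $|\partial_u\log e_L|\le3R$. Therefore $\log|e_L(x-v,z)|^2$ varies with the input by at most $12R/s\le\epsilon/2$. By (8), $\log p_v(x)$ varies by at most $\epsilon/2$. Lemma 2 gives C3.

*Unbiasedness.* Let $\mathcal B=\{0,\dots,L\}^n$, and define
$$H_{\mathbf j}(\mathbf u)=\prod_i\frac{\mathrm{He}_{j_i}(u_i)}{j_i!},\qquad F_k=\sum_{\mathbf j\in\mathcal B}c_{|\mathbf j|+k}H_{\mathbf j}.$$
The probability of the outcome $\mathbf x$ is proportional to
$$\prod_ip_{v_i}(x_i)\sum_kR^{-2k}F_k(\mathbf x-\mathbf v)^2.$$
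Each $F_k^2$ has degree at most $2L$ in each variable. By (9), the first two moments of $\mathbf x-\mathbf v$ equal those of a standard normal vector $\mathbf G$ reweighted by $\sum_kR^{-2k}F_k(\mathbf G)^2$. Each $F_k$ is even or odd, so C1 holds. With $S=\sum_iG_i$,
$$\sigma^2=s^2\,\frac{\sum_kR^{-2k}\,\mathbb E[S^2F_k^2]}{\sum_kR^{-2k}\,\mathbb E[F_k^2]}. \tag{10}$$

*Error.* Write $h=T^kc$, and let $t(\mathbf j)$ count the entries of $\mathbf j$ equal to $L$. The Hermite recurrence gives
$$SF_k=\sum_{\mathbf j\in\mathcal B}\big((Jh)_{|\mathbf j|}-t(\mathbf j)h_{|\mathbf j|+1}\big)H_{\mathbf j}+(L+1)\sum_{\mathbf j\in\mathcal B}\ \sum_{i:j_i=L}h_{|\mathbf j|}H_{\mathbf j+\mathbf e_i}, \tag{11}$$
where $\mathbf e_i$ is the $i$th unit vector. All the $H$'s displayed are distinct and orthogonal, with $\mathbb EH_{\mathbf j}^2=1/\mathbf j!$.

For $|\mathbf j|=m$, the number $1/(b_m\mathbf j!)$ is the probability that $m$ balls thrown uniformly into $n$ bins have occupancy vector $\mathbf j$. Put $q=n\eta^L/L!$. For $m\le4N$, union bounds give
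$$\mathbb Et\le q,\qquad\mathbb Et^2\le q+q^2,\qquad P(\mathbf j\notin\mathcal B)\le\frac{\eta q}{L+1}.$$
The choice of $\eta_0$ ensures $\eta\le L+1$ and
$$(L+1)\eta q\le(L+1)^2(10^{-6}e)^{L+1}\le\tfrac12.$$
Hence $\mathbb EF_0^2\ge\frac12\|c\|^2$. From (11) and $\|Th\|^2\le\eta\|h\|^2$,
$$\mathbb E[S^2F_k^2]\le2\|Jh\|^2+\big(2\eta(q+q^2)+(L+1)q\big)\|h\|^2\le2\|Jh\|^2+\frac5\eta\|h\|^2.$$
Lemma 1 and (10) now give $\sigma^2\le Cs^2/\eta\le C\epsilon^{-2}n^{1/(L+1)}$.

### Converse

We use only inputs in $\{\pm1\}$, and take $\psi$ and $Y_i(w)$ as in Appendix C.

Changing one input changes the expected sum by $2$. By C3, the likelihood ratio of the two transcripts is within $e^\epsilon-1\le2\epsilon$ of one. The Cauchy–Schwarz inequality gives $\sigma\ge1/\epsilon$. Set $t=1/(2K\sigma)$, so that $2Kt\le\epsilon$.

*Step 1: Reduction to one client.* Define
$$U_{i,\pm}=e^{\mathrm it(Y_i(\pm1)\mp1)},\qquad M_i=\tfrac12(U_{i,+}+U_{i,-}).$$
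Averaging over the inputs gives $\|M_1\cdots M_n\psi-\psi\|\le t\sigma$. The $M_i$ are commuting contractions, so $\|M_1^K\cdots M_n^K\psi\|\ge\frac12$. Hence there is an $i$ for which the unit vector $\varphi\propto M_1^K\cdots M_{i-1}^K\psi$ satisfies
$$\|M_i^K\varphi\|^2\ge4^{-1/n}\ge1-2/n.$$
The vector $\varphi$ arises by acting only on other clients. By C3, the laws of $Y_i(1)$ and $Y_i(-1)$ in $\varphi$ are within a factor $e^\epsilon$ of each other.

Drop the index $i$ and put $\varphi_k=M^k\varphi$. The parallelogram law gives
$$\|U_\pm\varphi_k-\varphi_{k+1}\|^2=\|\varphi_k\|^2-\|\varphi_{k+1}\|^2.$$
Telescoping and the Cauchy–Schwarz inequality yield
$$\|U_+^k\varphi-U_-^k\varphi\|\le\delta:=\sqrt{8K/n}\qquad(0\le k\le K).$$

For a polynomial $P$ of degree at most $K$, define the seminorm $\|P\|_*=\|P(e^{\mathrm itY(-1)})\varphi\|$. Let $|P|_1$ be the sum of the moduli of its coefficients, and let $\widetilde P(z)=P(e^{2\mathrm it}z)$. Then
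$$\|\widetilde P\|_*=\|P(e^{\mathrm it}U_-)\varphi\|\le\|P(e^{\mathrm itY(1)})\varphi\|+\delta|P|_1\le(1+\epsilon)\|P\|_*+\delta|P|_1. \tag{12}$$

*Step 2: A recursion for orthogonal polynomials.* The seminorm is the $L^2$ norm of a probability measure on at most $K$ points of the unit circle. Let $m_k$ be its minimum over monic polynomials of degree $k$. Then $m_0=1$ and $m_K=0$. We claim that
$$m_{k-1}\le\frac{3\epsilon}{kt}\Big(m_k+\frac{2^k\delta}\epsilon\Big),\qquad1\le k\le K. \tag{13}$$

Assume $m:=m_{k-1}>0$, since otherwise there is nothing to prove. Choose a minimizer $P$ of degree $k-1$ whose roots lie in the closed unit disc. This is possible because projecting a root onto the disc cannot increase $|P|$ on the circle. Thus $|P|_1\le2^{k-1}$.

As in the Szegő recursion [16], put
$$A(z)=zP(z),\qquad B(z)=z^{k-1}\overline{P(1/\bar z)},\qquad\mathcal W=\operatorname{span}\{z,\dots,z^{k-1}\}.$$
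Both $A$ and $B$ have seminorm $m$ and are orthogonal to $\mathcal W$. Write $|\langle A,B\rangle|=m^2\cos\vartheta$ with $0\le\vartheta\le\pi/2$, taking the inner product linear in its first argument. Since $B(0)=1$, the polynomial $B$ and the space $\mathcal W$ span all polynomials of degree below $k$. Therefore $m_k=m\sin\vartheta$.

Choose $|\omega|=1$ with $\langle\omega A,B\rangle=e^{\mathrm i\vartheta}m^2\cos\vartheta$, and let $F=\omega A-B$. Then $\|F\|_*=\sqrt2\,m_k$ and $|F|_1\le2^k$. With $\beta=2kt$, the polynomial $\widetilde F$ differs from $e^{\mathrm i\beta}\omega A-B$ by an element of $\mathcal W$. Consequently,
$$\|\widetilde F\|_*^2\ge2m^2\big(1-\cos\vartheta\cos(\vartheta+\beta)\big)\ge2m^2\big(\sin\vartheta+\tfrac12\cos\vartheta\sin\beta\big)^2.$$
Applying (12) to $F$ gives
$$\tfrac12m\cos\vartheta\sin\beta\le\epsilon m_k+2^k\delta.$$
Since $m\cos\vartheta\ge m-m_k$ and $kt\le\sin\beta\le\epsilon$, this proves (13).

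*Step 3: Iteration.* Each factor $3\epsilon/(kt)$ exceeds one. Iterating (13) and using $K!\ge(K/e)^K$ gives
$$1\le\frac{(3\epsilon/t)^K}{K!}\cdot\frac{2^{K+1}\delta}\epsilon\le(12e\,\epsilon\sigma)^K\sqrt{\frac{32K}{n\epsilon^2}}.$$
Since $32K\le36^K$, we conclude that
$$\sigma\ge\frac{(n\epsilon^2)^{1/(2K)}}{200\,\epsilon},$$
which is the lower bound of Theorem 3. ∎
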